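# Optimal Active Learning of Linear Classifiers under Gaussian Mixtures via Tail Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the label complexity of actively learning general (non-homogeneous) linear classifiers in $\mathbb R^d$, in the realizable case, under an unknown mixture of $k$ Gaussians. For error $\varepsilon$, $k\le\varepsilon^{-1/2}$, constant confidence, and any budget of $m\gtrsim k^3\varepsilon^{-1}\ln^2(1/\varepsilon)$ unlabeled points, the optimal target-independent number of labels is

$$\Theta_d\left(\ln\frac1\varepsilon+k\left(1+\frac{\ln(1/\varepsilon)}{\ln(m\varepsilon)}\right)^{(d-1)/2}\right).$$

The upper bound is attained on a stream, and the lower bound holds for every pool-based learner. For fixed $d$ and $k$, it follows that $O(\ln(1/\varepsilon))$ labels and $\varepsilon^{-1-o(1)}$ unlabeled points suffice. We also show that the CAL algorithm, for which El-Yaniv and Wiener proved the bound $O((\ln m)^{d^2+1})$, requests $\Theta_d(k(\ln m)^{(d+1)/2})$ labels in the worst case.

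**Keywords:** active learning, selective sampling, selective classification, Gaussian mixtures, disagreement coefficient, exploration vs. exploitation

## 1. Introduction and Related Work

An active learner observes unlabeled points and pays only for the labels it asks for. For homogeneous linear classifiers under well-behaved distributions, $O(\ln(1/\varepsilon))$ labels suffice for error $\varepsilon$. General linear classifiers are harder, because one class may be a small cap that has to be found before it can be learned. On the sphere this *exploration* problem rules out any target-independent exponential speedup (Dasgupta, 2005).

El-Yaniv and Wiener (2012, Theorem 16) showed that Gaussian data behave differently. Using a reduction to perfect selective classification, they proved that the CAL algorithm (Cohn et al., 1994), run on $m$ points from a mixture of a fixed number of Gaussians, requests $O((\ln m)^{d^2+1}/\delta^{(d+3)/2})$ labels with probability $1-\delta$. They also proved a lower bound of order $(\ln m)^{(d-1)/2}$ for CAL, and conjectured that something similar holds for all stream-based and pool-based learners. Wiener, Hanneke and El-Yaniv (2015) lowered the upper bound to order $(\ln m)^d$, up to an iterated logarithm; see also Hanneke (2016). To our knowledge this is the best earlier bound for the problem with a nearly passive amount of unlabeled data.

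Other work shows that the amount of unlabeled data matters. A trade-off between the two resources is already built into the splitting index of Dasgupta (2005). Diakonikolas, Kane and Ma (2024) proved that Gaussian halfspaces require $\tilde\Omega(d/(\varepsilon\ln m))$ labels, by an argument for dimensions that are large compared with $\ln m$. They also remarked that a learner who can synthesize queries finds the small class quickly by querying very far from the origin. Sharma (2026) showed that $O(d\log^3d\,\log(d/(\varepsilon\delta)))$ labels suffice under every full-support distribution that gives no mass to hyperplanes, provided that the learner may draw a distribution-dependent number of unlabeled points with no budget fixed in advance. These results do not say how many labels are needed in a given dimension with a given budget.

We answer this question up to factors that depend only on $d$. In Section 3 we show how to test a candidate classifier using points from a few boxes. A test either needs fewer than $4d$ labels, or uses one fixed family of boxes in the tail of the distribution, which is paid for only once. In Section 4 we turn these tests into a stream-based learner for an unknown mixture, with no conditions on the weights, the separation or the conditioning of the components. Section 5 gives the matching lower bound and our main result, Theorem 11. It shows that the conjecture of El-Yaniv and Wiener holds, up to iterated logarithms, when $m\varepsilon$ is polylogarithmic in $1/\varepsilon$. Once $m\ge\varepsilon^{-1-c}$ for a constant $c>0$, the dimension disappears from the exponent of the logarithm.

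Finally, in Section 6 we return to CAL and replace the original bound by

$$O_d\big(k(\ln m)^{(d-1)/2}\ln(m/\delta)\big).$$

We show that its dependence on $m$ and $k$ is tight. This closes the gap between the exponents $(d-1)/2$ and $d$, and shows that CAL is suboptimal in every dimension $d\ge2$.

## 2. Active Learning, Selective Classification and Gaussian Mixtures

Throughout, $d\ge2$. The symbols $c,C$ denote positive absolute constants, and $c_d,C_d$ denote positive constants depending only on $d$. Their values may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $\tilde x=(1,x)$.

The class $\mathcal H$ consists of all $h:\mathbb R^d\to\{\pm1\}$ whose positive set is $\{\ell>0\}$ or $\{\ell\ge0\}$ for a nonzero affine function $\ell$. We then say that $\ell$ *represents* $h$; note that $h(x)\ell(x)\ge0$ everywhere. The class contains the constants and is invariant under negation and invertible affine maps.

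Let $\mathcal M_k$ be the set of mixtures of at most $k$ Gaussians with nonsingular covariances. Points $X_1,X_2,\ldots$ are drawn independently from an unknown $P\in\mathcal M_k$ and labeled by an unknown $h^*\in\mathcal H$. The error of a classifier $h$ is $R(h)=P(h\ne h^*)$.

### 2.1 Active Learning with an Unlabeled Budget

A *stream-based* learner must decide whether to request the label of $X_i$ before it sees $X_{i+1}$. A *pool-based* learner sees all the points first and then requests labels adaptively. Both may be randomized and may output any classifier.

**Definition 1 (Minimax label complexity)** *$\Lambda_{\rm stream}(k,m,\varepsilon,\delta)$ is the least $q$ for which some stream-based learner, seeing at most $m$ points and requesting at most $q$ labels, achieves error at most $\varepsilon$ with probability at least $1-\delta$ for every $P\in\mathcal M_k$ and $h^*\in\mathcal H$. The quantity $\Lambda_{\rm pool}\le\Lambda_{\rm stream}$ is defined in the same way.*

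### 2.2 CAL and Perfect Selective Classification

**Definition 2 (Version space, disagreement set)** *The version space of a labeled sample is the set of hypotheses consistent with it, and $VS_n$ is the version space of the first $n$ points. For $\mathcal G\subseteq\mathcal H$, $DIS(\mathcal G)$ is the set of points on which two members of $\mathcal G$ differ. We write $B(h^*,r)=\{h\in\mathcal H:R(h)\le r\}$.*

CAL requests the label of $X_{n+1}$ exactly when $X_{n+1}\in DIS(VS_n)$. The consistent selective strategy (CSS) of El-Yaniv and Wiener (2010) abstains on the disagreement set of the version space and predicts the unanimous label elsewhere. It never errs, and after $n$ points its rejection rate is $\Delta_n=P(DIS(VS_n))$.

### 2.3 Gaussian Estimates

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\phi$ be the standard normal density and $Q(t)=\int_t^\infty\phi$. For $t\ge0$, the usual tail and Mills ratio bounds give

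$$\max\Big\{t,\frac{1+t}2\Big\}\le\frac{\phi(t)}{Q(t)}\le1+t,\qquad Q(t)\le e^{-t^2/2}.\tag1$$

Since $\phi(t+s)=\phi(t)e^{-ts-s^2/2}$,

$$\phi(t+s)\le\phi(t)e^{t|s|}\ \text{ for all }s,\qquad \phi(t+s)\ge\phi(t)/e\ \text{ for }|s|\le\frac1{1+t}.\tag2$$

Integrating the inequality $\phi(z)/Q(z)\le2z$, valid for $z\ge1$, gives

$$\ln\frac{Q(t)}{Q(s)}\le s^2-t^2\qquad(1\le t\le s).\tag3$$

In orthonormal coordinates we write $x=(x_1,x')$ with $x'\in\mathbb R^{d-1}$. Suppose that $g$ is represented by $x_1-t$ with $t\ge0$. An *$M$-tilt* of $g$ is a hypothesis represented by $x_1-t+b+\langle v,x'\rangle$ with $|b|+\|v\|\le M$.

**Lemma 3** *Let $M\le1/(1+t)$. Every $M$-tilt $h$ of $g$ satisfies $\gamma(h\ne g)\le C_0M\phi(t)$, where $C_0\ge1$ is an absolute constant. The disagreement set of all $M$-tilts has $\gamma$-mass at most $C_dM\phi(t)$.*

**Proof** Each set in question lies in $\{|x_1-t|\le MW(x')\}$. For one tilt take $W=1+|\langle v/\|v\|,x'\rangle|$, or $W=1$ if $v=0$. For all tilts together take $W=1+\|x'\|$. By (2) and $tM\le1$, the mass is at most $2M\phi(t)\,\mathbf E[We^W]$. The expectation is at most $C$ in the first case and $C_d$ in the second. ■

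## 3. From Boxes to Certificates of Accuracy

In this section the distribution is $\gamma$. A learner cannot choose its points, but it can wait for a point in any region of sufficient mass. We therefore construct certificates that work for arbitrary points from prescribed regions.

Fix an accuracy $\xi\in(0,1/8]$ and a parameter $\kappa\ge e^8$. Define $r$ and $\rho$ by $Q(r)=\xi$ and $Q(\rho)=\xi/\kappa$. Then $r>1$, and (1) and (3) give

$$r^2\le2\ln\frac1\xi,\qquad\rho^2\le2\ln\frac\kappa\xi,\qquad\rho^2-r^2\ge\ln\kappa.\tag4$$

In particular $\rho^2\ge r^2+8$, so $\rho\ge r+2/r$.

**Definition 4 (Box, transversal)** *Given orthonormal coordinates, an interval $I$, and $z\in\mathbb R^{d-1}$ with $\|z\|\le1$, let*

$$\mathrm{Box}(I,z)=\{x:\ x_1\in I,\ \|x'-z\|_\infty\le1/(2d)\}.$$

*A transversal of a family of boxes is a choice of one point in each box.*

Points of this box satisfy $\|x'-z\|\le\|x'-z\|_1\le1/2$, and its mass is at least $c_d\int_I\phi$.

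**Lemma 5 (Exploration)** *There is a family $\mathcal E$ of at most*

$$T(\xi,\kappa)=2d\left(25\left(1+\frac{\ln(1/\xi)}{\ln\kappa}\right)\right)^{(d-1)/2}$$

*boxes, each of mass at least $c_d\xi/\kappa$ and contained in $\{\|x\|\le\rho+2/\rho\}$, with the following property. If $h\in\mathcal H$ has a constant value $y$ on a transversal of $\mathcal E$, then $\gamma(h\ne y)\le\xi$. If $\kappa\ge\xi^{-8d}$, then $2d$ boxes suffice.*

**Proof** Put $\lambda=2r/(r+\rho)$ and $\zeta=\sqrt{2(1-\lambda)}$. Let $U$ be a maximal $\zeta$-separated subset of the unit sphere. Then

$$\text{for every unit vector }v\text{ there is }u\in U\text{ with }\langle u,v\rangle\ge\lambda.\tag5$$

The open balls of radius $\zeta/2$ around the points of $U$ are disjoint and lie in the shell with radii $1\pm\zeta/2$. Comparing volumes gives $|U|\le2d(1+2/\zeta)^{d-1}$. By (4),

$$\frac4{\zeta^2}=\frac{2(\rho+r)^2}{\rho^2-r^2}\le8\left(1+\frac{r^2}{\rho^2-r^2}\right)\le16\left(1+\frac{\ln(1/\xi)}{\ln\kappa}\right),$$

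so $|U|\le T(\xi,\kappa)$. If $\kappa\ge\xi^{-8d}$, then (4) gives $\rho^2\ge4dr^2$ and hence $\lambda\le1/\sqrt d$. In that case we take instead $U=\{\pm e_1,\ldots,\pm e_d\}$, which satisfies (5).

For each $u\in U$, choose coordinates with first axis $u$ and include $\mathrm{Box}([\rho,\rho+1/(1+\rho)],0)$ in $\mathcal E$. By (1) and (2) its mass is at least $c_dQ(\rho)$. Its points satisfy $\|x\|^2\le(\rho+1/\rho)^2+1/4\le(\rho+2/\rho)^2$.

Fix a transversal and a unit vector $v$. Take $u$ as in (5), and let $x$ be the point chosen in its box. Then

$$\langle v,x\rangle\ge\rho\lambda-\tfrac12\sqrt{1-\lambda^2}\ge r+r(1-\lambda)-\sqrt{(1-\lambda)/2}\ge r.$$

The last step holds because $\rho\ge r+2/r$ implies $1-\lambda\ge1/(r^2+1)$, and so $r^2(1-\lambda)\ge1/2$. As $v$ was arbitrary, the convex hull of the transversal contains the ball of radius $r$ about the origin. The convex set $\{h=y\}$ therefore contains this ball. Its complement is empty or a halfspace of mass at most $Q(r)=\xi$. ■

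The next lemma assigns a test to every candidate classifier. The important feature is that all the expensive tests coincide.

**Lemma 6 (Tests)** *For every $a\in\mathbb R^{d+1}$ with $\|a\|_\infty=1$ there is a family $\mathcal T(a)$, which either equals $\mathcal E$ or consists of $4(d-1)$ boxes of mass at least $c_d\xi/\kappa$, such that:*

*(i) every point $x$ of these boxes satisfies $|\langle a,\tilde x\rangle|>\eta\|\tilde x\|_1$, where $\eta=c\xi/(d\rho^3)$;*

*(ii) if $h,h'\in\mathcal H$ both agree with $\operatorname{sign}\langle a,\tilde x\rangle$ on a transversal of $\mathcal T(a)$, then $\gamma(h\ne h')\le2\xi$.*

**Proof** Write $a=(a_0,a')$. All boxes below lie in $\{\|x\|\le7\rho\}$, where $\|\tilde x\|_1\le8\sqrt d\rho$ in any orthonormal coordinates. For (i) it thus suffices to show that $|\langle a,\tilde x\rangle|\ge c\xi/(\sqrt d\rho^2)$.

*Case 1: $|a_0|>(\rho+3/\rho)\|a'\|$.* Here $|a_0|=1$, and we take $\mathcal T(a)=\mathcal E$. On these boxes $|\langle a',x\rangle|\le(\rho^2+2)/(\rho^2+3)$. Hence $\langle a,\tilde x\rangle$ has the sign of $a_0$ and modulus at least $1/(4\rho^2)$. This proves (i), and Lemma 5 gives (ii).

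*Case 2: $t=|a_0|/\|a'\|\le\rho+3/\rho$.* Negating $a$ and the hypotheses if necessary, choose coordinates in which $\langle a,\tilde x\rangle=\|a'\|(x_1-t)$. Put

$$M=\min\left\{\frac\xi{C_0\phi(t)},\frac1{1+t}\right\},\qquad w=\frac M{4\sqrt d}.$$

Let $\mathcal T(a)$ consist of the upper boxes $\mathrm{Box}([t+w,t+2w],z)$ and the lower boxes $\mathrm{Box}([t-2w,t-w],z)$, where $z$ runs over the $2(d-1)$ signed coordinate vectors. By (1) and (2), each has mass at least $c_dM\phi(t)\ge c_d\min\{\xi,Q(t)\}$. By (3), $Q(t)\ge Q(\rho+3/\rho)\ge e^{-15}\xi/\kappa$. This proves the mass bound.

We have $1+t\le5\rho$ and $1=\|a\|_\infty\le(1+t)\|a'\|$. Thus $\|a'\|\ge1/(5\rho)$ and $M\ge\xi/(5C_0\rho)$. Since $|\langle a,\tilde x\rangle|\ge\|a'\|w$ on the boxes, (i) follows.

For (ii), let $h$ be represented by $\sigma(x_1-t)+b+\langle v,x'\rangle$. In an upper box with $\langle v,z\rangle=-\|v\|_\infty$, the chosen point has $\langle v,x'\rangle\le-\|v\|_\infty/2$ and is labeled $+1$. In a lower box with $\langle v,z\rangle=\|v\|_\infty$, it has $\langle v,x'\rangle\ge\|v\|_\infty/2$ and is labeled $-1$. So for some $s,s'\in[w,2w]$,

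$$\sigma s\ge-b+\tfrac12\|v\|_\infty,\qquad\sigma s'\ge b+\tfrac12\|v\|_\infty.$$

If $\sigma\le0$, these inequalities force $\sigma=b=0$ and $v=0$, which is excluded. We may therefore scale so that $\sigma=1$. Then $|b|+\|v\|_\infty/2\le2w$, and so $|b|+\|v\|\le4\sqrt d\,w=M$. By Lemma 3, $h$ is within $\xi$ of $\operatorname{sign}(x_1-t)$. The same holds for $h'$. ■

## 4. Label Complexity Bound for an Unknown Mixture

To use these tests we need a coordinate system for each component. We also need a measure of progress shared by all the components, so that the cost $\ln(1/\varepsilon)$ is not paid $k$ times.

### 4.1 A Surrogate Mixture

We do not try to recover the true components. Any mixture that gives comparable mass to simple polyhedra will do. We select one in the spirit of minimum distance estimation (Yatracos, 1985). Let $\mathcal A$ be the class of intersections of at most $2d$ open or closed halfspaces. Its VC dimension is at most $C_d$.

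**Lemma 7** *Let $\alpha,\delta\in(0,1/2)$ and $P\in\mathcal M_k$. From $n=\lceil C_d\alpha^{-1}\ln(1/(\alpha\delta))\rceil$ unlabeled points one can select $\hat P\in\mathcal M_k$ such that, with probability at least $1-\delta/3$,*

$$P(S)\le4\hat P(S)+3\alpha\quad\text{and}\quad\hat P(S)\le4P(S)+3\alpha\qquad\text{for all }S\in\mathcal A.\tag6$$

**Proof** Let $P_n$ be the empirical measure. We use the relative deviation bounds of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). For a class of VC dimension $v$ and $n\ge C\alpha^{-1}(v\ln(1/\alpha)+\ln(1/\delta))$, they imply that with probability at least $1-\delta/3$ every set $S$ in the class satisfies

$$P(S)\le2P_n(S)+\alpha/2,\qquad P_n(S)\le2P(S)+\alpha/2.$$

Enumerate the members of $\mathcal M_k$ with rational parameters. Let $\hat P$ be the first one that satisfies $\hat P\le2P_n+\alpha$ and $P_n\le2\hat P+\alpha$ on $\mathcal A$, or $\gamma$ if there is none. On the above event there is one, since some rational mixture is within $\alpha/4$ of $P$ in total variation. Combining the inequalities gives (6). ■

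### 4.2 A Common Set of Candidates

Let $A_1,\ldots,A_k$ be invertible affine maps of $\mathbb R^d$. For a nonzero affine function $\ell$, define $a^j(\ell)\in\mathbb R^{d+1}$ by $\ell(A_jx)=\langle a^j(\ell),\tilde x\rangle$. Put $\pi_j(\ell)=a^j(\ell)/\|a^j(\ell)\|_\infty$. The size bound in the next lemma does not depend on the maps.

**Lemma 8** *For $\eta\in(0,1]$ there is a finite set $V$ of nonzero affine functions, with $\ln|V|\le Cd\ln(dk/\eta)$, such that for every nonzero affine $\ell$ some $\ell^\circ\in V$ satisfies $\|\pi_j(\ell)-\pi_j(\ell^\circ)\|_\infty\le\eta$ for all $j$ simultaneously.*

**Proof** Let $N=\lceil1/\eta\rceil$. On the $(d+1)$-dimensional space of affine functions, consider the $H=k(d+1)^2(2N+1)$ linear functionals

$$\ell\mapsto a^j_i(\ell)-\frac sNa^j_{i'}(\ell),\qquad j\le k,\quad0\le i,i'\le d,\quad s\in\{-N,\ldots,N\}.$$

By the standard bound on the number of faces of a hyperplane arrangement, they produce at most $\sum_{i\le d+1}2^i\binom Hi\le(2H+1)^{d+1}$ sign vectors in $\{-,0,+\}^H$. Let $V$ contain one representative of each sign vector attained by a nonzero function.

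Suppose that $\ell$ and $\ell^\circ$ have the same sign vector, and fix $j$. The functionals with $s\in\{0,\pm N\}$ show that $a^j(\ell)$ and $a^j(\ell^\circ)$ attain their largest modulus at a common index $i'$, with the same sign there. For each $i$, their ratios $a^j_i/a^j_{i'}\in[-1,1]$ compare in the same way with every $s/N$. Hence the ratios differ by at most $1/N$. ■

### 4.3 The Learner

The learner combines two classical ideas. It tests a candidate on a specifying set (Hegedüs, 1995; Hanneke, 2007), and it chooses a central candidate so that every counterexample makes progress (Maass and Turán, 1994). We use Rado's centerpoint theorem: the convex hull of any $n$ points in $\mathbb R^d$, counted with multiplicity, contains a point such that every closed halfspace containing it contains at least $n/(d+1)$ of the points.

Put $\xi_0=\varepsilon/(64k)$ and $\kappa_{\max}=\xi_0^{-8d}$. The learner has a parameter $\kappa\in[e^8,\kappa_{\max}]$. Set $\alpha=c_d\xi_0/(7\kappa)$, where $c_d\le1$ is valid in both Lemmas 5 and 6.

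1. **Fit.** Obtain $\hat P$ from Lemma 7. Write its $j$th component as the image of $\gamma$ under an invertible affine map $A_j$, with weight $p_j$. Call $j$ *heavy* if $p_j\ge8\xi_0$. For heavy $j$, let $\mathcal E_j$, $\mathcal T_j(\cdot)$ and $\eta_j$ be given by Section 3 with accuracy $\xi_j=\xi_0/p_j$ and parameter $\kappa$. Take $V$ from Lemma 8 with $\eta=\min_j\eta_j$.

2. **Explore.** For all heavy $j$ and all boxes $S\in\mathcal E_j$ in parallel, request the label of the next stream point that falls in $A_jS$.

3. **Exploit.** For each heavy $j$ in turn, repeat the following until $j$ is certified. A stream point $X$ is written here in the coordinates $x=A_j^{-1}X$. The set $V$ is not reset between components.

   a. Choose a facet of $[-1,1]^{d+1}$ that contains $\pi_j(\ell)$ for the largest number of $\ell\in V$. Let $a$ be a centerpoint of these points within the facet.

   b. Obtain a labeled transversal of $\mathcal T_j(a)$. If $\mathcal T_j(a)=\mathcal E_j$, reuse the one from Step 2. Otherwise wait for a point in each box in turn and request its label.

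   c. If all its labels agree with $\operatorname{sign}\langle a,\tilde x\rangle$, declare $j$ certified. Otherwise take a disagreeing example $(x,y)$, and delete from $V$ every $\ell$ with $y\langle\pi_j(\ell),\tilde x\rangle<-\eta\|\tilde x\|_1$.

4. **Output** any hypothesis consistent with all requested labels. Do the same if the stream ends early.

**Theorem 9 (Upper bound)** *Let $\varepsilon,\delta\in(0,1/2)$, $P\in\mathcal M_k$ and $h^*\in\mathcal H$. The learner always requests at most*

$$6dk\left(25\left(1+\frac{\ln(64k/\varepsilon)}{\ln\kappa}\right)\right)^{(d-1)/2}+Cd^4\ln\frac{dk}\varepsilon$$

*labels. If $\kappa=\kappa_{\max}$, the first term can be replaced by $6dk$. If the stream has length*

$$m\ge C_d\,\frac{k\kappa}\varepsilon\left(k+\ln\frac\kappa{\varepsilon\delta}\right),\tag7$$

*then, with probability at least $1-\delta$, every hypothesis consistent with the requested labels has error at most $\varepsilon$.*

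**Proof** *Labels.* Let $T=T(\xi_0,\kappa)$, or $T=2d$ if $\kappa=\kappa_{\max}$. Since $\xi_0\le\xi_j\le1/8$, Step 2 requests at most $kT$ labels. By (4), the radius $\rho_j$ used for component $j$ satisfies $\rho_j^2\le18d\ln(1/\xi_0)$. Hence $\ln(1/\eta)\le C\ln(dk/\varepsilon)$, and initially $\ln|V|\le Cd\ln(dk/\varepsilon)$.

Let $\ell^*$ represent $h^*$, and let $\ell^\circ\in V$ approximate it as in Lemma 8. Every labeled example satisfies $y\langle\pi_j(\ell^*),\tilde x\rangle\ge0$, and therefore $y\langle\pi_j(\ell^\circ),\tilde x\rangle\ge-\eta\|\tilde x\|_1$. So $\ell^\circ$ is never deleted.

When a test fails, Lemma 6(i) gives $y\langle a,\tilde x\rangle<-\eta\|\tilde x\|_1$. Every $\ell$ with $y\langle\pi_j(\ell),\tilde x\rangle\le y\langle a,\tilde x\rangle$ is then deleted. Within the affine span of the chosen facet, this inequality defines either the whole span or a closed halfspace containing $a$. The facet accounts for at least a fraction $1/(2d+2)$ of $V$. By the centerpoint property, at least a fraction $1/(2(d+1)^2)$ of $V$ is deleted.

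It follows that at most $Cd^3\ln(dk/\varepsilon)$ tests fail in the entire run. At most $k$ tests succeed, and each test needs fewer than $4d$ new labels. Step 3 thus requests at most

$$q_3=4dk+Cd^4\ln(dk/\varepsilon)$$

labels. The label bound follows because $4d\le2T$.

*Stream length.* Condition on an outcome of Step 1 for which (6) holds. Every region $A_jS$ for which the learner waits belongs to $\mathcal A$ and has $\hat P$-mass at least $p_jc_d\xi_j/\kappa=7\alpha$. By (6), its $P$-mass is at least $\alpha$.

By the union bound, Step 2 ends within $\lceil\alpha^{-1}\ln(3kT/\delta)\rceil$ points, except with probability $\delta/3$. In Step 3, each new point falls in the awaited region with conditional probability at least $\alpha$. By comparison with a binomial variable and Chernoff's bound, this step ends within $\lceil\alpha^{-1}(2q_3+8\ln(3/\delta))\rceil$ points, except with probability $\delta/3$. These two numbers and the sample size of Lemma 7 sum to at most the right side of (7).

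*Error.* Suppose that (6) holds and that all heavy components are certified. Let $h$ be consistent with the requested labels. By Lemma 6(ii), each heavy component contributes at most $2p_j\xi_j=2\xi_0$ to $\hat P(h\ne h^*)$. Any other component contributes at most $p_j<8\xi_0$. Hence $\hat P(h\ne h^*)\le\varepsilon/8$. The set $\{h\ne h^*\}$ is a disjoint union of two members of $\mathcal A$, so (6) gives $R(h)\le\varepsilon/2+6\alpha\le\varepsilon$. ■

## 5. Lower Bound on Label Complexity

Theorem 9 saves labels by querying points that lie further out than the caps they are meant to detect. We now show that no learner can make better use of such points. The proof hides the positive class in a random cap, as in Dasgupta (2005). The additional step is to bound how far out the pool reaches inside that cap.

**Theorem 10 (Lower bound)** *Let $k\varepsilon\le10^{-3}$ and $m\ge1/\varepsilon$. There is $P\in\mathcal M_k$, equal to $\gamma$ when $k=1$, with the following property. Suppose that a pool-based learner, which may know $P$, uses $m$ points and at most $q$ labels, and achieves error at most $\varepsilon$ with probability at least $3/4$ for every target. Then*

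$$q\ge\max\left\{\log_2\frac1{8\varepsilon},\ \ \frac k4\left(1+\frac{\ln(1/(k\varepsilon))}{4\ln(24m\varepsilon)+2d+2}\right)^{(d-1)/2}\right\}.$$

**Proof** For $D>0$ and $j\in\mathbb Z$ define the affine maps

$$A_j(x)=(x_1+jD,\ x_2,\ldots,x_{d-1},\ x_d-2jDx_1-j^2D^2).$$

They satisfy $A_iA_j=A_{i+j}$, and $A_0$ is the identity. Let $P$ be the law of $A_JZ$, where $J$ is uniform on $\{0,\ldots,k-1\}$ and $Z\sim\gamma$ is independent of $J$. Write the pool as $X_i=A_{J_i}Z_i$. We will choose $D$ using the fact that

$$\lim_{D\to\infty}\langle u,A_jz\rangle=-\infty\qquad\text{for every }z,\text{ whenever }u_d>0\text{ and }j\ne0.\tag8$$

The first bound is the usual counting argument (Kulkarni et al., 1993). Take $\lfloor1/(3\varepsilon)\rfloor$ nested halfspaces of masses $3\varepsilon,6\varepsilon,\ldots$ as targets. Given the pool and its internal randomness, the learner has at most $2^q$ possible outputs. Each is within $\varepsilon$ of at most one target. Thus $2^q\ge\frac34\lfloor1/(3\varepsilon)\rfloor\ge1/(8\varepsilon)$.

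For the second bound, define $r$ by $Q(r)=3k\varepsilon$, and put $s=4\ln(24m\varepsilon)+2d+2$. For $L=\ln(1/(k\varepsilon))\ge\ln1000$, inequality (1) gives

$$Q(\sqrt L)\ge\frac{e^{-L/2}}{\sqrt{2\pi}(1+\sqrt L)}\ge3e^{-L},$$

so $r^2\ge L$. Independently of everything else, draw $j$ uniformly from $\{0,\ldots,k-1\}$ and a unit vector $u$ uniformly from the hemisphere $u_d>0$. The halfspace $H_{j,u}=A_j\{z:\langle u,z\rangle\ge r\}$ has $P$-mass at least $3\varepsilon$.

Run the learner twice, with the same pool and internal randomness. The *reference run* has the constant target $-1$. The other run has the target with positive set $H_{j,u}$. Let $E$ be the event that the reference run queries a point of $H_{j,u}$. Outside $E$ the two outputs coincide, so they cannot both have error at most $\varepsilon$. The probability that both runs succeed is at least $1/2$. Hence $\Pr(E)\ge1/2$. We cover $E$ by three events.

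*First event: some pool point with $J_i\ne j$ lies in $H_{j,u}$.* This means that $\langle u,A_{J_i-j}Z_i\rangle\ge r$. By (8) and bounded convergence, we can fix $D$, independently of the learner, so that this event has probability at most $1/8$.

*Second event: some pool point has $J_i=j$, $\langle u,Z_i\rangle\ge r$ and $\|Z_i\|^2>r^2+s$.* By (1), $Q(t)e^{t^2/2}$ is nonincreasing, so $Q(\sqrt{r^2+z})/Q(r)\le e^{-z/2}$ for $z\ge0$. Thus, given $u$ and the event $\langle u,Z\rangle\ge r$, the variable $\langle u,Z\rangle^2-r^2$ is stochastically dominated by $\chi^2_2$. The part of $Z$ orthogonal to $u$ is independent of it, so $\|Z\|^2-r^2$ is dominated by $\chi^2_{d+1}$. Since $\mathbf Ee^{\chi^2_{d+1}/4}=2^{(d+1)/2}$, the second event has probability at most

$$\frac mk\,Q(r)\,2^{(d+1)/2}e^{-s/4}\le\frac18.$$

*Third event: the reference run queries a point with $J_i=j$, $\langle u,Z_i\rangle\ge r$ and $\|Z_i\|^2\le r^2+s$.* Condition on all the pairs $(J_i,Z_i)$ and on the reference run. These are independent of $(j,u)$. If $\|z\|^2\le r^2+s$, the unit vectors $u$ with $\langle u,z\rangle\ge r$ lie in a cap of angular radius $\beta<\pi/2$, where $\sin^2\beta=s/(r^2+s)$. Such a cap has at most $\sin^{d-1}\beta$ times the area of a hemisphere, as one sees by substituting $\sin\vartheta=\sin\beta\sin\psi$ in $\int_0^\beta\sin^{d-2}\vartheta\,d\vartheta$. The third event therefore has probability at most $(q/k)(1+r^2/s)^{-(d-1)/2}$.

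Adding the three bounds gives $\frac12\le\frac14+(q/k)(1+r^2/s)^{-(d-1)/2}$. Since $r^2\ge L$, the claim follows. ■

We can now state our main result.

**Theorem 11 (Optimal label complexity)** *For every $d\ge2$ there is $\varepsilon_d>0$ such that the following holds. Let $\varepsilon\le\varepsilon_d$, $\delta\le1/4$, $1\le k\le\varepsilon^{-1/2}$ and $m\ge k^3\varepsilon^{-1}\ln^2(1/(\varepsilon\delta))$. Put*

$$\Psi=\ln\frac1\varepsilon+k\left(1+\frac{\ln(1/\varepsilon)}{\ln(m\varepsilon)}\right)^{(d-1)/2}.$$

*Then*

$$c_d\Psi\le\Lambda_{\rm pool}(k,m,\varepsilon,\delta)\le\Lambda_{\rm stream}(k,m,\varepsilon,\delta)\le C_d\Psi.$$

**Proof** Take $\varepsilon_d\le10^{-6}$. Then $k\varepsilon\le10^{-3}$, $\ln(1/(k\varepsilon))\ge\frac12\ln(1/\varepsilon)$ and $\ln(64k/\varepsilon)\le2\ln(1/\varepsilon)$. Let $K=m\varepsilon\ge\ln^2(1/\varepsilon_d)$. The lower bound follows from Theorem 10, because $4\ln(24K)+2d+2\le C_d\ln K$.

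For the upper bound, apply Theorem 9 with $\kappa=\min\{K^{1/6},\kappa_{\max}\}$. The assumption on $m$ gives $k\le K^{1/3}$ and $k\ln(1/(\varepsilon\delta))\le K^{1/2}$. So the right side of (7) is at most $C_dK^{5/6}/\varepsilon$. If $\varepsilon_d$ is small enough, this is at most $m$, and also $\kappa\ge e^8$. For either value of $\kappa$, the label bound of Theorem 9 is at most $C_d\Psi$. ■

Fix $d$, $k$ and $\delta$. For $d\le3$, the optimal label complexity is $\Theta(\ln(1/\varepsilon))$ throughout this range of $m$. For $d\ge4$, it is $O(\ln(1/\varepsilon))$ if and only if

$$\ln(m\varepsilon)=\Omega\Big((\ln(1/\varepsilon))^{(d-3)/(d-1)}\Big).$$

## 6. Relation to the Disagreement Coefficient and CAL

We now determine the worst-case cost of CAL. As in El-Yaniv and Wiener (2012), we bound the rejection rate of CSS and then sum over dyadic blocks of the stream. We obtain the rejection bound one point at a time, which avoids the losses incurred through compression sets and characterizing sets.

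### 6.1 Disagreement Coefficient

The disagreement coefficient is $\theta(\varepsilon)=\sup_{r>\varepsilon}P(DIS(B(h^*,r)))/r$. The next lemma bounds it by $C_dk(\ln(e/\varepsilon))^{(d-1)/2}$ for every target. The passage from one component to a mixture is standard (see Hanneke, 2014).

**Lemma 12** *For all $P\in\mathcal M_k$, $h^*\in\mathcal H$ and $r\in(0,1]$,*

$$P(DIS(B(h^*,r)))\le C_d\,k\,r\,(\ln(e/r))^{(d-1)/2}.$$

**Proof** First let $P=\gamma$, and let $p$ be the mass of the smaller class of $h^*$.

Suppose that $r\le p/50$. After a rotation and possibly a negation, $h^*$ is represented by $x_1-t$, where $t\ge0$ and $Q(t)=p$. Let $h\in B(h^*,r)$ be represented by $\sigma(x_1-t)+b+\langle v,x'\rangle$. If $\sigma\le0$, then on each line parallel to the first axis, $h$ errs on all of $\{x_1>t\}$ or on all of $\{x_1<t\}$. This would give $R(h)\ge p$, so we may take $\sigma=1$.

Put $M'=|b|+\|v\|$. With probability at least $Q(1)$ over $x'$, we have $|b+\langle v,x'\rangle|\ge M'$. For such $x'$, $h$ errs on an interval of length at least $M'$ with endpoint $t$. By (2) and $Q(1)/e>1/20$,

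$$r\ge\tfrac1{20}\,\phi(t)\min\{M',1/(1+t)\}.$$

By (1), the number $M=20r/\phi(t)$ is less than $1/(1+t)$. Hence $M'\le M$, and $h$ is an $M$-tilt of $h^*$. Lemma 3 bounds the disagreement mass by $C_dr$.

Suppose next that $r>p/50$. We may assume $51r<1/2$, since otherwise the claim is trivial. Define $s$ by $Q(s)=51r$. Every $h\in B(h^*,r)$ differs from the majority label of $h^*$ on a set of mass at most $51r$, which is empty or a halfspace. So all these hypotheses agree on $\{\|x\|<s\}$. Integrating in polar coordinates and using (1),

$$\gamma(\|x\|\ge s)\le C_d(1+s)^{d-2}e^{-s^2/2}\le C_d(1+s)^{d-1}Q(s).$$

Since $s^2\le2\ln(1/r)$, the claim follows for $\gamma$, and by affine invariance for every Gaussian.

In a mixture, each $h\in B(h^*,r)$ has error at most $r/p_j$ under the component of weight $p_j$. If $p_j\ge r$, that component contributes at most $p_j\cdot C_d(r/p_j)(\ln(e/r))^{(d-1)/2}$ to the disagreement mass. Otherwise it contributes at most $p_j<r$. ■

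In particular, CSS applied to the labels requested in Theorem 9 is a perfect selective classifier whose rejection rate is at most $C_dk\varepsilon(\ln(e/\varepsilon))^{(d-1)/2}$, with probability at least $1-\delta$.

### 6.2 Coverage of CSS and Label Complexity of CAL

**Theorem 13 (Hayakawa, Lyons and Oberhauser, 2023, Theorem 16)** *Let $Z$ be a random vector in $\mathbb R^d$. Suppose that every closed halfspace containing the point $z$ has probability at least $\omega>0$. Then, for some $N\le(3d+1)/\omega$, the convex hull of $N$ independent copies of $Z$ contains $z$ with probability at least $1/2$.*

**Lemma 14 (Coverage bound)** *Let $\Gamma_n=k(\ln(en))^{(d-1)/2}$. For all $P\in\mathcal M_k$, $h^*\in\mathcal H$ and $n\ge1$,*

$$\mathbf E\exp\left(\frac{n\Delta_n}{C_d\Gamma_n}\right)\le2.$$

**Proof** Let $\langle a^*,\tilde x\rangle$ represent $h^*$. For $x$ outside its zero set, define

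$$\omega(x)=\inf\{R(h):h\in\mathcal H,\ h(x)\ne h^*(x)\},\qquad Z(x)=\tilde x/\langle a^*,\tilde x\rangle.$$

The vectors $Z(x)$ lie in the $d$-dimensional affine space $\Pi=\{z:\langle a^*,z\rangle=1\}$. Fix $x$. A closed halfspace of $\Pi$ has the form $\{z\in\Pi:\langle a,z\rangle\le0\}$ with $a\ne0$. If it contains $Z(x)$, then a hypothesis with coefficient vector $a$ errs at $x$. Since hyperplanes are $P$-null, the error of that hypothesis is $\Pr(\langle a,Z(X)\rangle\le0)$. So the halfspace has probability at least $\omega(x)$.

Almost surely, any $d+1$ or fewer of the vectors $\tilde x,\tilde X_1,\ldots,\tilde X_n$ are linearly independent. Suppose also that $Z(x)$ lies in the convex hull of $Z(X_1),\ldots,Z(X_n)$. By Carathéodory's theorem, it is then a combination with positive coefficients of $d+1$ of them, and these form a basis. The coefficient vector $a$ of any $h\in VS_n$ has $\langle a,Z(X_i)\rangle\ge0$ on this basis, with at least one strict inequality. Hence $\langle a,Z(x)\rangle>0$, and $h(x)=h^*(x)$.

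Applying Theorem 13 to $\lfloor n/N\rfloor$ disjoint groups of sample points, we obtain

$$\Pr(x\in DIS(VS_n))\le2\cdot2^{-n\omega(x)/(3d+1)}.$$

This is also trivially true when $\omega(x)=0$.

The set $\{\omega<r\}$ lies in $DIS(B(h^*,r))$. Lemma 12 and monotonicity in $r$ therefore give $P(\omega<r)\le C_d\Gamma_n(r+1/n)$ for all $r>0$. For an integer $q\ge1$, put $\beta=n\ln2/((3d+1)q)$. By Minkowski's integral inequality,

$$(\mathbf E\Delta_n^q)^{1/q}\le2\int e^{-\beta\omega}\,dP=2\int_0^\infty\beta e^{-\beta r}P(\omega<r)\,dr\le\frac{C_d\Gamma_nq}n.$$

Expanding the exponential and using $q^q\le e^qq!$ proves the lemma, with a constant $2e$ times larger. ■

**Theorem 15 (Label complexity of CAL)** *Let $N_m$ be the number of labels that CAL requests among $m\ge2$ points. For all $P\in\mathcal M_k$, $h^*\in\mathcal H$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$N_m\le C_d\,k\,(\ln m)^{(d-1)/2}\ln\frac m\delta.$$

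*Conversely, if $m\ge C_d$ and $k\le\sqrt m$, then some $P\in\mathcal M_k$ and $h^*\in\mathcal H$ have $\mathbf EN_m\ge c_dk(\ln m)^{(d+1)/2}$.*

**Proof** Let $B=\lfloor\log_2m\rfloor$ and $I_b=\{2^b,\ldots,2^{b+1}-1\}$. For $b\ge1$, let $Y_b$ count the $i\in I_b$ for which $X_i$ lies in the disagreement set of the version space of block $I_{b-1}$ alone. Discarding examples only enlarges the version space, so $N_m\le1+\sum_{b=1}^BY_b$.

Put $n=2^{b-1}$. Given block $I_{b-1}$, the variable $Y_b$ is binomial with $2n$ trials, and its success probability is distributed as $\Delta_n$. Let $s=1/(4C_d\Gamma_m)\le1$, with the constant of Lemma 14. Then

$$\mathbf Ee^{sY_b}\le\mathbf E\exp\big(2n\Delta_n(e^s-1)\big)\le\mathbf Ee^{4sn\Delta_n}\le2.$$

The $Y_b$ with even $b$ depend on disjoint sets of points and are independent. The same holds for odd $b$. By the Cauchy–Schwarz inequality, $\mathbf E\exp(\frac s2\sum_bY_b)\le2^{B/2}\le m$. Markov's inequality gives $\sum_bY_b\le(2/s)\ln(m/\delta)$ with probability at least $1-\delta$, which proves the upper bound.

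For the converse, take the constant target $-1$ and the mixture from the proof of Theorem 10. The expected number of vertices of the convex hull of $n$ standard Gaussian points is asymptotic to a positive constant, depending on $d$, times $(\ln n)^{(d-1)/2}$ (Hug et al., 2004, Theorem 1.1). By exchangeability, for $n\ge C_d$ the $n$th point is strictly separated from its predecessors with probability at least $c_d(\ln n)^{(d-1)/2}/n$. The separating directions form an open set. By the symmetry $Z\mapsto-Z$, with at least half this probability one of them has $u_d>0$.

Call $i$ *exposed* if some $u$ with $u_d>0$ satisfies $\langle u,Z_i\rangle>\langle u,Z_{i'}\rangle$ for all $i'<i$ with $J_{i'}=J_i$. Each component receives at least $\lfloor\sqrt m\rfloor$ points with probability at least $1/2$. Summing over $n$ and over the components, the expected number of exposed indices is at least $c_dk(\ln m)^{(d+1)/2}$.

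If $i$ is exposed, then by (8), for all large $D$ the halfspace $A_{J_i}\{z:\langle u,z\rangle\ge\langle u,Z_i\rangle\}$ contains $X_i$ and no earlier point. CAL then requests the label of $X_i$. Fatou's lemma, as $D\to\infty$, completes the proof. ■

Taking $\delta=1/m$ shows that the worst-case expected cost of CAL is $\Theta_d(k(\ln m)^{(d+1)/2})$ for $k\le\sqrt m$. Now fix $d$, $k$ and $\delta$. On the customary stream of length $\Theta(\varepsilon^{-1}\ln(1/\varepsilon))$, CAL requests order $(\ln(1/\varepsilon))^{(d+1)/2}$ labels in the worst case. Theorem 9 with $\kappa=e^8$ uses a stream of the same order and only $O((\ln(1/\varepsilon))^{\max\{1,(d-1)/2\}})$ labels.

## 7. Concluding Remarks

The two terms of Theorem 11 correspond to exploitation and exploration. Refining the boundary costs order $\ln(1/\varepsilon)$ labels for the whole mixture. Exploration is paid for once per component, at a price set by how far the unlabeled sample reaches into the tails. CAL pays more because it repeats the exploration each time the sample size doubles.

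Some questions remain open. Our bounds are not shown to match below the budget in Theorem 11. For fixed $d$, $k$ and $\delta$, and $m$ between $C\varepsilon^{-1}\ln(1/\varepsilon)$ and that budget (with $C$ depending on these parameters), Theorems 9 and 10 differ by a factor of at most $O((\ln\ln(1/\varepsilon))^{(d-1)/2})$. We have not matched the factors that depend only on $d$. Finally, our learner needs an upper bound on $k$, and we make no claim about its running time. It would be interesting to attain the same trade-off efficiently.
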